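# One Run Is Enough: Optimal Error Bars for Private Convex Learning from Checkpoints

Claude

*Autonomous unpublished manuscript*

## Abstract

The noise in differentially private stochastic gradient descent (DP-SGD) makes predictions change from run to run. Measuring this change by retraining costs both privacy and computation. We prove that, for convex losses, the checkpoints of *a single run* give a valid error bar. Take a linear statistic of the model, such as a logit or a regression coefficient. Let $\hat\mu$ and $S$ be its sample mean and standard deviation over the second half of a $T$-step run. With probability $1-\alpha$, the interval
$$\hat\mu\pm C\log T\,\log(1/\alpha)\,S$$
contains 90% of the corresponding checkpoint values of an independent rerun. The constant $C$ is absolute. The result holds in every dimension, from every initialization, and for every sequence of smooth convex losses with a stable step size. It needs no strong convexity, burn-in or mixing. We also prove that the multiplier is optimal in both $T$ and $\alpha$, among all procedures that see one run. Our main tool is a relative entropy bound for a convex combination of two coupled runs.

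## 1 Introduction

DP-SGD [1] protects training data by adding Gaussian noise at every step. As a result, two runs on the same data can reach different decisions about the same individual. Kulynych et al. [12] document this effect and measure it by retraining, a procedure that does not preserve the privacy guarantee.

Shejwalkar et al. [17] proposed using the checkpoints of one run in place of independent runs. Standard privacy analyses already cover all checkpoints, so this is free. They bound the bias of the resulting variance estimate for Langevin dynamics on a fixed, strongly convex loss. Their bound requires the burn-in and the gaps between checkpoints to exceed a mixing time. In their experiments, the checkpoints gave narrower intervals than independent runs did.

This leaves the question on which any use of the method depends: *by how much can one run understate the uncertainty?* A privacy budget can end training long before the iterates mix. If the data distribution shifts, there may be no stationary law at all.

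**Our results at a glance:** We answer the question for convex losses, up to absolute constants. At confidence level $1-\alpha$, the answer is a factor of $\Theta(\log T\,\log(1/\alpha))$. It does not depend on the dimension, the condition number or the mixing time.

**Error bars without mixing (Section 3):** We show that widening the checkpoint interval by this factor makes it valid on every convex instance. To our knowledge, this is the first such self-normalized guarantee.

Random scaling [13] and its private version [20] also normalize by the trajectory, and [6] uses a block bootstrap. These results target a population parameter. They are asymptotic and rest on central limit theorems near a nondegenerate minimizer. The resampling method of [16] has a population target too, and reruns the estimator. For Markov chains, the self-normalized intervals of [4] are asymptotic, while the finite-sample bounds of [9, 10] use a mixing time, a spectral gap or positive curvature.

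Gaussian concentration does apply to every convex instance. For a 1-Lipschitz statistic and per-step noise $\sigma$, it gives a radius of order $\sigma\sqrt{T\log(1/\alpha)}$. This ignores all damping of the noise by the loss, and can exceed $S$ by a factor of order $\sqrt T$. Our interval adapts to that damping.

**A matching lower bound (Section 4):** The factor $\log T$ is absent from the asymptotic theory, so one might suspect that it comes from our proof. We construct two convex instances such that any procedure valid on both must pay the full factor $\log T\,\log(1/\alpha)$.

**Techniques:** For a log-concave law, Borell's lemma [5] shows that an interval holding most of the mass can be dilated to hold nearly all of it. That lemma is unavailable here, since noisy gradient dynamics on a convex loss need not preserve log-concavity [11]. We prove a substitute: on average over time, moving a run slightly towards a second run barely changes its law (Lemma A.2).

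The proof adapts the steering argument behind privacy amplification by iteration [7] and dimension-free Harnack inequalities [2, 3]. Those arguments steer one run onto another. We steer onto a convex combination of two runs, which is not itself a run, and charge the error to the contraction between the two. We then use Marton's transportation method [15] with Talagrand's inequality [19].

## 2 Background and Preliminaries

### 2.1 DP-SGD as a Contractive Noisy Iteration

Following [7], a *run* is a sequence in $\mathbb R^p$ of the form
$$\theta_t=\Phi_t(\theta_{t-1})+\sigma_tZ_t,\qquad t=1,\dots,T.\tag{1}$$
Here $\theta_0$ is fixed, $\sigma_t>0$, and the $Z_t$ are independent standard Gaussian vectors. Each $\Phi_t$ is *nonexpansive*, meaning $|\Phi_t(x)-\Phi_t(y)|\le|x-y|$ in the Euclidean norm. A *rerun* $(\theta'_t)$ uses the same $\theta_0$, $\Phi_t$ and $\sigma_t$ with fresh noise.

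The gradient step $\Phi_t(\theta)=\theta-\eta_t\nabla\mathcal L_t(\theta)$ is nonexpansive when $\mathcal L_t$ is convex and $(2/\eta_t)$-smooth. The losses may change arbitrarily with $t$, so (1) covers any minibatch sequence and any distribution shift. It also covers per-example clipping for generalized linear models, where clipping amounts to using another smooth convex loss [18]. For projected DP-SGD, (1) describes the iterates before projection.

We condition on the data, the initialization and the minibatches, so the uncertainty we measure is the part caused by the DP noise. This conditioning occurs only in the analysis. Our intervals are functions of the checkpoints and add no privacy cost.

### 2.2 Checkpoint Statistics

Let $W=\{T-n+1,\dots,T\}$ index the last $n$ checkpoints. For a statistic $f:\mathbb R^p\to\mathbb R$, define
$$\hat\mu=\frac1n\sum_{t\in W}f(\theta_t),\qquad S^2=\frac1n\sum_{t\in W}\big(f(\theta_t)-\hat\mu\big)^2 .$$
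The *checkpoint median* of a run is the $\lceil n/2\rceil$-th smallest of these values. Let $m^\star$ be a median of its distribution over runs. This is a deterministic number.

If $f$ is the logit of a linear binary classifier, then $\hat\mu$ is the logit of the tail-averaged model, and the sign of the checkpoint median is the majority vote. These are the UTA and OMV aggregates of [17].

We write $H_n=\sum_{i=1}^n1/i$, with $H_0=0$, and $x_+=\max(x,0)$.

### 2.3 Relative Entropy

We use the chain rule and the data-processing inequality for the KL divergence, along with two other standard facts. First, KL dominates the squared Hellinger distance $\int(\sqrt{dP}-\sqrt{dQ})^2$. Hence, for every event $A$,
$$\big|\sqrt{P(A)}-\sqrt{Q(A)}\big|\le\sqrt{\mathrm{KL}(P\|Q)}.\tag{2}$$

Second, we use Talagrand's inequality together with the coupling that proves it.

**Lemma 2.1** (Talagrand [19])**.** *Let $G$ have the standard Gaussian law $\gamma$ on $\mathbb R^d$, and let $Q\ll\gamma$. Define $Z$ one coordinate at a time: $Z_i$ is the image of $G_i$ under the increasing map that sends $\mathcal N(0,1)$ to the $Q$-conditional law of coordinate $i$ given $Z_1,\dots,Z_{i-1}$. Then $Z\sim Q$ and $\mathbb E|Z-G|^2\le2\,\mathrm{KL}(Q\|\gamma)$.*

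## 3 Quantifying Uncertainty Without Mixing

In this section we state the guarantee for the checkpoint interval and explain its proof. We then give a short companion bound for the final model.

### 3.1 The Checkpoint Interval

**Theorem 3.1** (Simplified version of Theorem A.1)**.** *There is an absolute constant $C$ with the following property. Consider any iteration (1) with constant $\sigma_t$, and let $n=T/2$. Let $f$ be affine, let $\alpha\in(0,1/2]$, and suppose $T\ge C\log(1/\alpha)$. Set*
$$K=C\log T\,\log(1/\alpha),\qquad I=[\hat\mu-KS,\ \hat\mu+KS].$$
*With probability at least $1-\alpha$ over a run and an independent rerun, $I$ contains $m^\star$ and more than 90% of the values $f(\theta'_t)$, $t\in W$. In particular, it contains the checkpoint median of the rerun.*

The full theorem allows any noise schedule, any window length, and any fraction in place of 90%. It also gives a one-sided bound for every convex $f$, such as a validation loss.

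#### 3.1.1 Proof Intuition

Suppose that, with probability above $\alpha$ each, a run $x$ keeps $f$ in a narrow band and a run $y$ spends much of its time far below that band. We can couple two such runs so that they are pushed apart by a total distance of about $D=\sigma\sqrt{T\log(1/\alpha)}$, in any dimension.

Now consider the points $w_t=(1-\lambda)x_t+\lambda y_t$. A nonexpansive map can bend the segment from $x_t$ to $y_t$ only by bringing its endpoints closer. The total decrease in squared distance is at most $D^2$, so $w_t$ almost follows the dynamics.

We use the noise to correct the remaining error. A squared error $d$ made $i$ steps before a target time costs about $d/(i\sigma^2)$ in relative entropy. Averaging over target times gives a harmonic sum, and a cost of about
$$\frac{\lambda D^2\log T}{T\sigma^2}=\lambda\log T\,\log(1/\alpha).$$
When this is small, $f(w_t)$ must usually lie in the band, as $f(x_t)$ does. But $f(w_t)$ has moved a $\lambda$ fraction of the way to $f(y_t)$. So $f(y_t)$ is within about $1/\lambda$ band widths of the band.

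**Remark:** Theorem 3.1 has the following consequences.

- *The width adapts to the instance.* If $U$ is uniform on $W$, then $\mathbb E S^2\le\mathrm{Var}\,f(\theta_U)$. Up to the factor $K$, the interval is on average no wider than the spread found by pooling the checkpoints of infinitely many runs.
- *One run can certify a decision.* For a logit $f$, the probability that $I$ excludes zero and yet a rerun's majority vote disagrees with the sign of $\hat\mu$ is at most $\alpha$. By a union bound, covering many test inputs and many reruns costs only the logarithm of their number.
- *The result also applies to sampling.* Iteration (1) includes the unadjusted Langevin algorithm for smooth log-concave targets. The theorem limits how stable one chain can look while another chain from the same start is elsewhere. Concern about such false stability motivates multiple-chain diagnostics [8].

Two restrictions cannot simply be dropped. Without convexity, a run started between two deep, narrow wells has tiny $S$, while a rerun enters the other well with probability $1/2$.

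The interval also need not cover a *prescribed* checkpoint. In the plane, take $f(\theta)=\theta^{(1)}$ and unit step size. Use the loss $\frac12(\theta^{(1)})^2$ for $t<T$. At time $T$ use $\frac12(\theta^{(1)}-\theta^{(2)})^2$, whose gradient step swaps the coordinates. Then $\hat\mu$ and $S$ are typically $O(\sigma)$, but $f(\theta'_T)$ is of order $\sigma\sqrt T$.

### 3.2 The Variance of the Final Model

The final model does satisfy a bound in expectation, for every bounded statistic. It follows directly from two known inequalities.

**Proposition 3.2.** *In (1) with $\sigma_t=\sigma$, every bounded measurable $f$ and every $1\le s\le T$ satisfy*
$$\mathrm{Var}\,f(\theta_T)\le\frac Ts\,\mathbb E\big(f(\theta_T)-f(\theta_{T-s})\big)^2 .$$

*Proof.* Let $g(x)$ and $v(x)$ be the mean and variance of $f(\theta_T)$ given $\theta_{T-s}=x$. By [7], the order-2 Rényi divergence between the laws of $\theta_T$ given $\theta_{T-s}=y$ and given $\theta_{T-s}=x$ is at most $|x-y|^2/(s\sigma^2)$. Cauchy–Schwarz then gives
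$$|g(y)-g(x)|^2\le v(x)\big(e^{|x-y|^2/(s\sigma^2)}-1\big).$$
So $g$ is Lipschitz, and its squared local slope at $x$ is at most $v(x)/(s\sigma^2)$.

The point $\theta_{T-s}$ is a $\sigma\sqrt{T-s}$-Lipschitz function of the noise. The Gaussian Poincaré inequality therefore gives $\mathrm{Var}\,g(\theta_{T-s})\le\frac{T-s}{s}\,\mathbb E\,v(\theta_{T-s})$. By the law of total variance, $\mathrm{Var}\,f(\theta_T)\le\frac Ts\,\mathbb E\,v(\theta_{T-s})$. The claim follows because the conditional mean minimizes squared error. ∎

## 4 No Smaller Multiplier Is Possible

The next theorem applies to every procedure. The procedure may inspect all coordinates of all checkpoints, and it may be designed with both instances in mind.

**Theorem 4.1.** *There are absolute constants $c_0,\alpha_0>0$ and $N_0$ with the following property. Let $N\ge N_0$ be an integer, let $T=2N^{11}$ and $n=T/2$, and let $e^{-N}\le\alpha\le\alpha_0$. There are a linear statistic $f$ and two instances of (1) in dimension $N+2$ for which the statement below holds. The instances share their initialization and a constant noise level, and every $\Phi_t$ is a unit gradient step on a convex, 2-smooth loss.*

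*Suppose a procedure maps a run to an interval $I$, and on both instances $I$ contains the checkpoint median of an independent rerun with probability at least $1-\alpha$. Then on the first instance, with probability at least $3/4$,*
$$|I|\ge c_0\log T\,\log(1/\alpha)\,S .$$

### 4.1 Proof Intuition

Most coordinates form a shift register of length $N$, which $f$ reads with weights proportional to $1/j$. The positive part of the reading is fed back into the register with total gain $1-1/M$. One slow coordinate adds a bias to the reading. A negative bias keeps the feedback mostly off, so $f$ stays of order one. A large positive bias is amplified by a factor of order $M$.

The slow coordinate has weight proportional to $1/R$, where $R^2\asymp\log(1/\alpha)$. This makes the two biases impossible to tell apart at error level $\alpha$. Convexity forces the feedback to push back on the slow coordinate, which limits $M$. Harmonic weights weaken this push by a factor of $\log N$, and so permit $M\asymp R^2\log N$. This choice of weights was suggested by the logarithmic failure of Hardy's inequality in the Sobolev space $H^{1/2}$ [14]. The proof is in Appendix B.

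## 5 Conclusions

For convex losses, the checkpoints of one private run bound how far a rerun's predictions can move, whether or not training has converged. The worst-case multiplier has order $\log T\,\log(1/\alpha)$.

Our absolute constants are large, and a usable numerical calibration remains open. The intervals concern the algorithm's own noise, and do not account for optimization bias or sampling error. We leave open the case of correlated noise, as in DP-FTRL, and whether the same interval covers a rerun's checkpoint mean as well as its median.

## A Details and Extensions for Theorem 3.1

### A.1 The Full Statement

For a general noise schedule and window, define
$$\sigma=\min_{t\in W}\sigma_t,\qquad V=\sum_{t=1}^T\sigma_t^2,\qquad\kappa=\frac V{n\sigma^2}\ge1 .$$
The *values* of a run are the $n$ numbers $f(\theta_t)$, $t\in W$.

**Theorem A.1.** *Let $f$ be convex. Let $\beta\in(0,1]$, $h\ge1$ and $n\ge100h/\beta$, and put $K_0=2500\,\kappa hH_n/\beta$. There is a deterministic number $m$ such that:*

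*(a) With probability at least $1-e^{-h}$, fewer than $\beta n$ of the values are below $m$.*

*(b) Let $[a-R,a+R]$ be any interval, chosen measurably from the run, that always contains all but at most $\beta n/50$ of the values. With probability at least $1-e^{-h}$, we have $a-K_0R\le m$.*

*Proof of Theorem 3.1.* Here $\kappa=2$. Take $\beta=1/20$, $h=\log(4/\alpha)$, $a=\hat\mu$ and $R=\sqrt{1000}\,S$. Chebyshev's inequality gives the hypothesis of (b). Choose $C$ large enough that $n\ge100h/\beta$ and $K\ge\sqrt{1000}\,K_0$.

Applying Theorem A.1 to $f$ and to $-f$ gives a lower threshold $m_-$ and an upper threshold $m_+$. Use (b) for the run and (a) for the rerun. With probability at least $1-\alpha$, the interval $I$ contains $[m_-,m_+]$, which in turn contains more than 90% of the rerun's values.

By (a), the checkpoint median is below $m_-$ with probability less than $1/2$, and likewise above $m_+$. Hence $m^\star\in[m_-,m_+]$. ∎

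### A.2 Interpolating Between Two Runs

**Lemma A.2.** *Let $(x_t)$ and $(y_t)$ follow (1) for $b$ steps from fixed points $x_0,y_0$, with the same Gaussian noise and with $\sigma_t\ge\sigma$. For $\lambda\in[0,1]$, put $w_t=(1-\lambda)x_t+\lambda y_t$ and $\delta_t=y_t-x_t$. Then*
$$\sum_{t=1}^b\mathrm{KL}\big(\mathrm{law}(w_t)\,\|\,\mathrm{law}(x_t)\big)\le\frac{H_b}{2\sigma^2}\Big(\lambda^2|\delta_0|^2+\lambda\big(|\delta_0|^2-\mathbb E|\delta_b|^2\big)\Big).$$

*Proof.* For any points $x,y,z$,
$$|z-(1-\lambda)x-\lambda y|^2=(1-\lambda)|z-x|^2+\lambda|z-y|^2-\lambda(1-\lambda)|x-y|^2 .$$
Applying this identity before and after a nonexpansive map $\Phi$ gives
$$|\Phi z-(1-\lambda)\Phi x-\lambda\Phi y|^2\le|z-(1-\lambda)x-\lambda y|^2+\lambda\big(|x-y|^2-|\Phi x-\Phi y|^2\big).\tag{3}$$

Write $G_r$ for the common noise, and let $d_r=|\delta_{r-1}|^2-|\delta_r|^2\ge0$. Fix a target time $t$ and put $n_r=t-r+1$. Starting from $z_0=x_0$, define for $r=1,\dots,t$
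$$u_r=\frac{\Phi_r(z_{r-1})-(1-\lambda)\Phi_r(x_{r-1})-\lambda\Phi_r(y_{r-1})}{n_r},\qquad z_r=\Phi_r(z_{r-1})-u_r+\sigma_rG_r .$$
The error $e_r=z_r-w_r$ satisfies $e_0=-\lambda\delta_0$ and $e_r=(n_r-1)u_r=n_{r+1}u_r$. In particular, $z_t=w_t$. By (3), with the convention $0/0=0$,
$$|u_r|^2+\frac{|e_r|^2}{n_{r+1}}=n_r|u_r|^2\le\frac{|e_{r-1}|^2}{n_r}+\frac{\lambda d_r}{n_r}.\tag{4}$$
Summing over $r$ gives
$$\sum_{r=1}^t|u_r|^2\le\frac{\lambda^2|\delta_0|^2}{t}+\lambda\sum_{r=1}^t\frac{d_r}{t-r+1}.$$

The path $z_0,\dots,z_{r-1}$ determines $G_1,\dots,G_{r-1}$, and hence $u_r$. The chain rule therefore bounds the KL divergence of the path $z$ from the path $x$ by $\sum_r\mathbb E|u_r|^2/(2\sigma^2)$. By data processing, the same bound holds for their endpoints $w_t$ and $x_t$. Finally, sum over $t\le b$ and use $\sum_{r\le b}d_r=|\delta_0|^2-|\delta_b|^2$. ∎

### A.3 Proof of Theorem A.1

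Let $Y$ be the $\lceil\beta n\rceil$-th smallest value, and let $m=\inf\{u:\Pr[Y\le u]>e^{-h}\}$. Then $\Pr[Y<m]\le e^{-h}$, which gives (a).

Suppose (b) fails. Then for some $u>m$, both of the events
$$E=\{a-K_0R>u\},\qquad E'=\{Y\le u\}$$
have probability greater than $e^{-h}$. We derive a contradiction. Set
$$\varepsilon=\frac\beta{50},\qquad k=\Big\lceil\frac{2h}\varepsilon\Big\rceil,\qquad\lambda=\frac\varepsilon{8\kappa hH_n}.$$
These choices give $k\le n$, $\lambda k\le1$ and $K_0\ge1+6/\lambda$.

**Step 1: Coupling the conditioned runs.** Let $Q$ and $Q'$ be the laws of the entire noise vector conditioned on $E$ and on $E'$. Each has KL divergence at most $h$ from the standard Gaussian law.

Apply Lemma 2.1 to both, using the same $G=(G_1,\dots,G_T)$ with coordinates ordered by time. This gives $Z\sim Q$ and $Z'\sim Q'$. Let $x$ and $y$ be the runs they drive. Almost surely, $x$ satisfies $E$ and $y$ satisfies $E'$.

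Both runs are adapted to the filtration $(\mathcal F_t)$ generated by $G$. Given $\mathcal F_t$, the future of $Z$ has law $Q(\cdot\mid Z_1,\dots,Z_t)$, and likewise for $Z'$. Define
$$A_t=\sum_{r\le t}\sigma_r\big(|Z_r-G_r|+|Z'_r-G_r|\big).$$
Nonexpansiveness gives $|x_t-y_t|\le A_t$. Cauchy–Schwarz and Lemma 2.1 give
$$\mathbb EA_T^2\le V\,\mathbb E\big(|Z-G|+|Z'-G|\big)^2\le8hV.\tag{5}$$

**Step 2: Restarting with Gaussian noise.** Split $W$ into $k$ consecutive blocks $B_j=(s_{j-1},s_j]$, each of length $\lfloor n/k\rfloor$ or $\lceil n/k\rceil$. Any two lengths differ by a factor of at most two, and each is at most $2n/k\le\varepsilon n/h$.

On block $B_j$, let $\tilde x$ and $\tilde y$ start from $x_{s_{j-1}}$ and $y_{s_{j-1}}$ and follow (1) with the common noise $G$. Put $w_t=(1-\lambda)\tilde x_t+\lambda\tilde y_t$.

Let $U$ be uniform on $W$ and independent of $G$, and let $j(U)$ be its block. Let $\mathcal G$ be generated by $U$ and the noise $G_1,\dots,G_{s_{j(U)-1}}$ before that block. For random points $X,X'$, write $\mathcal D(X\|X')$ for the expected KL divergence between their conditional laws given $\mathcal G$. We claim that
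$$\mathcal D(x_U\|\tilde x_U)\le\varepsilon,\qquad\mathcal D(y_U\|\tilde y_U)\le\varepsilon,\qquad\mathcal D(w_U\|\tilde x_U)\le\varepsilon.\tag{6}$$

Given $\mathcal F_{s_{j-1}}$, the points $x_t$ and $\tilde x_t$ for $t\in B_j$ are the same function of the block's noise, evaluated at $Z$ and at $G$. By the chain rule, the expected conditional divergences of the blocks of $Z$ from Gaussian noise sum to at most $h$. Each block contains $U$ with probability at most $\varepsilon/h$. This proves the first bound in (6), and the second follows in the same way.

For the third, let $r_j=|x_{s_{j-1}}-y_{s_{j-1}}|$, and let $\tilde r_j=|\tilde x_{s_j}-\tilde y_{s_j}|$ be the distance between the restarted runs at the end of $B_j$. Nonexpansiveness gives
$$\tilde r_j\le r_j\le A_{s_{j-1}},\qquad r_{j+1}\le\tilde r_j+A_{s_j}-A_{s_{j-1}}.$$
It follows that $r_{j+1}^2-\tilde r_j^2\le A_{s_j}^2-A_{s_{j-1}}^2$. Hence
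$$\sum_{j=1}^k(r_j^2-\tilde r_j^2)\le r_1^2+\sum_{j<k}(r_{j+1}^2-\tilde r_j^2)\le A_T^2 .$$
Applying Lemma A.2 conditionally on each block, and then (5), we get
$$\mathcal D(w_U\|\tilde x_U)\le\frac{H_n}{2n\sigma^2}(\lambda^2k+\lambda)\,8hV=4\kappa hH_n\lambda(1+\lambda k)\le\varepsilon .$$

**Step 3: A band known before each block.** For $j\ge2$, let $c_j$ be the lower median of $f(x_t)$ over $t\in B_{j-1}$. If $c_j>u$, define
$$\omega_j=\lambda(c_j-u)/3,\qquad I_j=[c_j-\omega_j,\ c_j+\omega_j].$$
Otherwise, and for $j=1$, let $I_j=\emptyset$. The band $\mathcal I=I_{j(U)}$ is $\mathcal G$-measurable. We claim that
$$\Pr[f(x_U)\notin\mathcal I]\le6\varepsilon.\tag{7}$$

Let $J=[a-R,a+R]$ be the interval chosen from the run $x$. Call $t\in B_j$ *good* if $j\ge2$ and both $f(x_t)$ and $c_j$ lie in $J$. The other times fall into three groups:

- The first block contains at most $\varepsilon n$ times.
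- At most $\varepsilon n$ times have $f(x_t)\notin J$.
- If $c_j\notin J$, then at least half the values in $B_{j-1}$ are outside $J$. Such blocks $B_{j-1}$ have total length at most $2\varepsilon n$, so their successors have total length at most $4\varepsilon n$.

Thus all but at most $6\varepsilon n$ times are good. For a good $t\in B_j$, the event $E$ gives $c_j-u>(K_0-1)R\ge6R/\lambda$. So $\omega_j>2R\ge|f(x_t)-c_j|$, which proves (7).

**Step 4: The contradiction.** Apply (2) to the joint law of each random point and $\mathcal G$. By (6) and (7),
$$\Pr[f(\tilde x_U)\notin\mathcal I]\le(\sqrt6+1)^2\varepsilon,\qquad\Pr[f(w_U)\notin\mathcal I]\le(\sqrt6+2)^2\varepsilon.$$
Suppose $t\in B_j$ has $f(\tilde x_t)\in I_j$ and $f(\tilde y_t)\le u$. By convexity,
$$f(w_t)\le(1-\lambda)(c_j+\omega_j)+\lambda u\le c_j-2\omega_j,\tag{8}$$
so $f(w_t)\notin I_j$. Therefore
$$\Pr[f(\tilde y_U)\le u]\le\big((\sqrt6+1)^2+(\sqrt6+2)^2\big)\varepsilon<32\varepsilon .$$
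One more use of (2) and (6) gives
$$\Pr[f(y_U)\le u]\le(\sqrt{32}+1)^2\varepsilon<50\varepsilon=\beta.$$
But $y$ satisfies $E'$, so at least $\beta n$ of its values are at most $u$. This is a contradiction. ∎

### A.4 Extending to Mild Nonconvexity and Small Step Sizes

**Mild nonconvexity:** The proof is unchanged if the convex statistic depends on $t$. Suppose $\Phi_t$ is only $\Lambda_t$-Lipschitz, with $\Lambda_t\ge1$. Then the rescaled iterates $\theta_t/\prod_{r\le t}\Lambda_r$ satisfy (1). Hence Theorem A.1 holds with $\kappa$ multiplied by $\prod_{t\le T}\Lambda_t^2$.

**Small step sizes:** Suppose $f$ is $L_f$-Lipschitz and the chosen radius always satisfies $R\ge R_0$, for a fixed $R_0>0$. Then $H_n$ can be replaced by
$$1+\log\big(1+n\sigma^2L_f^2/R_0^2\big).$$
For Langevin dynamics over a fixed time span, this quantity does not grow as the step size tends to zero.

To see this, let $q=(R_0/(L_f\sigma))^2$ and use $n_r=t-r+1+q$ in Lemma A.2. Summing (4) now bounds $\sum_r|u_r|^2+|z_t-w_t|^2/q$, and the harmonic sums are at most $\log(1+n/q)$. Step 2 then gives
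$$\mathcal D(z_U\|\tilde x_U)\le\varepsilon,\qquad\Pr\big[|f(z_U)-f(w_U)|>R_0\big]\le2\varepsilon,$$
where $z_U$ is the endpoint steered towards target time $U$.

In Step 3, also set $I_j=\emptyset$ when $\omega_j\le R_0$. This affects no good time. Run Step 4 with $z_U$ in place of $w_U$. The spare $\omega_j$ in (8) absorbs the error $R_0$, and $32$ becomes $34$. Since $(\sqrt{34}+1)^2<50$, the contradiction remains.

## B Proof of Theorem 4.1

Notation introduced in this appendix is local to it. The letter $C$ denotes absolute constants, and $N$ is sufficiently large.

### B.1 The Two Instances

Set $\ell=H_N$, $\zeta=\sum_{j\le N}j^{-2}$, $\tau=2N^3$, $L=N^8$ and $B=120$, so that $T=\tau L$. Define
$$R^2=\frac{\log(1/\alpha)}{2B^2},\qquad M=\frac{\ell R^2}{40B},\qquad\nu=\frac{1-1/M}{1+\zeta/\ell^2},\qquad c=\frac{2\nu}\ell .$$
Choose $\alpha_0$ so that $R^2\ge100$. Then $M\to\infty$ as $N\to\infty$, uniformly in $\alpha$, and $\nu\in[1/4,1]$. Since $\alpha\ge e^{-N}$, we also have $R^2\le N$ and $\tau\ge8MN$.

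Use an orthonormal basis $e_0,\dots,e_N,e_*$, and put
$$v=\sum_{j=1}^N\frac{e_j}{j\sqrt\ell}+\frac{e_*}{R\sqrt\tau},\qquad a=v-\sqrt\ell\,e_0,\qquad f(\theta)=\langle v,\theta\rangle .$$
Note that $|v|\le1$. The initialization is $\theta_0=-2R\sqrt\tau\,e_*$, and the noise level is $\sigma=L^{-1/2}$.

Let $P_1$ and $P_2$ permute $e_0,\dots,e_N$ by $j\mapsto-j$ and $j\mapsto1-j$ modulo $N+1$, and let both fix $e_*$. They are symmetric and orthogonal, and $P=P_2P_1$ is the cyclic shift $j\mapsto j+1$.

Training consists of $\tau$ periods of $L$ steps. The first four losses of each period are
$$\tfrac12\langle e_0,\theta\rangle^2,\qquad\tfrac c2\langle a,\theta\rangle_+^2,\qquad\tfrac12\langle\theta,\theta-P_1\theta\rangle,\qquad\tfrac12\langle\theta,\theta-P_2\theta\rangle,$$
and the remaining losses are zero. All are convex and 2-smooth. For the second loss, this holds because
$$c|a|^2=2\nu\Big(1+\frac\zeta{\ell^2}+\frac1{\ell R^2\tau}\Big)\le2-\frac2M+\frac2{\ell R^2\tau}\le2 .$$
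The instances are indexed by $b\in\{0,B\}$, with $b=0$ the first. Instance $b$ adds the linear term $-\frac{bR}{L\sqrt\tau}\langle e_*,\theta\rangle$ to every loss.

The two instances differ by a deterministic shift of the standardized noise, of squared length $B^2R^2$. Their likelihood ratio thus has second moment $e^{B^2R^2}=\alpha^{-1/2}$. By Cauchy–Schwarz, every event $A$ determined by the run satisfies
$$\mathbb P_0(A)\le\big(\alpha^{-1/2}\,\mathbb P_B(A)\big)^{1/2}.\tag{9}$$

### B.2 Reduction to a Scalar Recursion

Let $\Pi$ set coordinate $0$ to zero. Without noise or the linear term, the four active steps compose to the nonexpansive map
$$\Psi(\theta)=P\big(\Pi\theta-c\langle v,\theta\rangle_+\,a\big).$$
Let $\xi_i$ be the total noise of period $i$, which is a standard Gaussian vector. Define
$$\vartheta_0=\theta_0,\qquad\vartheta_i=\Psi(\vartheta_{i-1})+\frac{bR}{\sqrt\tau}e_*+\xi_i,\qquad x_i=\langle v,\vartheta_i\rangle .$$

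**Lemma B.1.** *In both instances, $\mathbb E\,\frac1n\sum_{t\in W}\big(f(\theta_t)-x_{\lceil t/L\rceil}\big)^2\le5$.*

*Proof.* Call the noise plus the linear drift of a step its *increment*. By nonexpansiveness, $|\theta_{iL}-\vartheta_i|$ grows in each period by at most twice the sum of the norms of the first four increments. Its $L^2$ norm is therefore at most
$$8\tau\Big(\sqrt{(N+2)/L}+\frac{BR}{L\sqrt\tau}\Big)=O(N^{-1/2}).$$
From the fourth step of period $i$ onward, $\theta_t$ differs from $\theta_{iL}$ by a sum of increments. The inner product of this sum with $v$ has $L^2$ norm at most $1+B/\tau$. So each such time contributes at most $4$ in expectation.

The other times form a fraction $3/L$ of the window. The gradient maps without the linear term are nonexpansive and fix the origin. Hence $\theta_t$ and $\vartheta_i$ have $L^2$ norm at most $(B+2)R\sqrt\tau+\sqrt{(N+2)\tau}=O(N^2)$. These times contribute $O(N^4/L)=o(1)$ to the average. ∎

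Define $\rho_k=(1-H_k/\ell)_+$ for $k\ge0$, and $\rho_\infty=0$. For $1\le k\le N$, put
$$\pi_k=c\Big(\frac1k-\frac1\ell\sum_{j=1}^{N-k}\frac1{j(j+k)}\Big)=\frac{2\nu}{\ell k}\,(\rho_k+\rho_{N-k})\ge0.$$
The second form follows by partial fractions. The first form gives
$$\sum_{k=1}^N\pi_k=c\Big(\ell-\frac{\ell^2-\zeta}{2\ell}\Big)=1-\frac1M .$$
Set $\pi_k=0$ for all other $k$.

The map $P\Pi$ sends $e_j$ to $e_{j+1}$ for $1\le j<N$, sends $e_N$ to $e_0$, kills $e_0$, and fixes $e_*$. Hence, for every $k\ge1$,
$$-c\,\langle v,(P\Pi)^{k-1}Pa\rangle=\pi_k-\frac c{R^2\tau}.$$
Write $s_i=(x_i)_+$ for $i\ge1$ and $s_i=0$ for $i\le0$. This agrees with $x_0=-2$. Unrolling the recursion for $\vartheta_i$ gives
$$x_i=G_i+Y_i-D_i+\sum_{k\ge1}\pi_ks_{i-k},\tag{10}$$
where
$$G_i=\sum_{j=1}^N\frac1{j\sqrt\ell}\sum_{r=0}^{\min(i,j)-1}\langle e_{j-r},\xi_{i-r}\rangle,$$
$$Y_i=-2+\frac{bi}\tau+\frac1{R\sqrt\tau}\sum_{r=1}^i\langle e_*,\xi_r\rangle,\qquad D_i=\frac c{R^2\tau}\sum_{r<i}s_r .$$
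The process $G$ is centered Gaussian. For $k\ge0$,
$$0\le\mathrm{Cov}(G_i,G_{i+k})=\sum_{j=1}^{N-k}\frac{\min(i,j)}{\ell\,j(j+k)}\le\rho_k .\tag{11}$$

Let $\mathcal Y$ be the event that $|Y_i+2-bi/\tau|\le1$ for all $i\le\tau$. By Kolmogorov's maximal inequality, $\mathcal Y$ has probability at least $1-R^{-2}\ge0.99$.

### B.3 The Instance Without Drift

**Lemma B.2.** *There is an absolute constant $C_1$ such that, for $b=0$, we have $\frac1n\sum_{t\in W}f(\theta_t)^2\le C_1^2$ with probability at least $0.9$.*

*Proof.* On $\mathcal Y$, equation (10) gives $s_i\le\big(G_i-1+\sum_k\pi_ks_{i-k}\big)_+$. We dominate this recursion using a random walk backwards in time.

Let $J_1,J_2,\dots$ be i.i.d. and independent of the run. Each equals $k$ with probability $\pi_k$, and equals $\infty$ with probability $1/M$. Let $\Sigma_r=J_1+\dots+J_r$, with $\Sigma_0=0$. Set $G_i=0$ for $i\le0$, including $i=-\infty$. Define
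$$\Gamma_{i,j}=\sum_{r=0}^{j-1}G_{i-\Sigma_r},\qquad\bar s_i=\mathbb E_J\sup_{j\ge0}\,(\Gamma_{i,j}-j).$$
Conditioning on $J_1$ and using Jensen's inequality gives $\bar s_i\ge\big(G_i-1+\sum_k\pi_k\bar s_{i-k}\big)_+$. By induction, $s_i\le\bar s_i$ on $\mathcal Y$.

Next we show that the walk soon reaches lags at which $G$ is weakly correlated. We have $\rho_k+\rho_{N-k}\ge\rho_{\lfloor N/2\rfloor}\ge1/(2\ell)$ and $\rho_{k-1}-\rho_k=1/(\ell k)$. So $\rho_{k-1}\le3(\rho_k+\rho_{N-k})$, and
$$\pi_k\ge\frac{2\nu}3(\rho_{k-1}-\rho_k)\rho_{k-1}\ge\frac{\rho_{k-1}^2-\rho_k^2}{12}.$$
For $z\in(0,1)$, summing over the $k$ with $\rho_k\le z$ gives $\Pr[\rho_{J_1}\le z]\ge z^2/12$. Since $\rho$ is nonincreasing, $\Pr[\rho_{\Sigma_r}>z]\le e^{-rz^2/12}$. Thus $\|\rho_{\Sigma_r}\|_{L^{12}}\le C(1+r)^{-1/2}$.

Given the walk, $\Gamma_{i,j}/j$ is a centered Gaussian variable. By (11) and Minkowski's inequality, its conditional variance has $L^{12}$ norm at most
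$$\frac C{j^2}\sum_{0\le r,r'<j}(1+|r-r'|)^{-1/2}\le Cj^{-1/2}.$$
Therefore $\mathbb E(\Gamma_{i,j}/j)^{24}\le Cj^{-6}$. Since $(\Gamma_{i,j}-j)_+\le j(\Gamma_{i,j}/j)^{12}$, we get
$$\|\bar s_i\|_{L^2}\le\sum_{j\ge1}\|(\Gamma_{i,j}-j)_+\|_{L^2}\le C\sum_{j\ge1}j^{-2}\le C.$$
Each term of (10), restricted to $\mathcal Y$, now has bounded $L^2$ norm. So $\mathbb E[x_i^2\mathbf 1_{\mathcal Y}]\le C$ for all $i\le\tau$. Lemma B.1 and Markov's inequality finish the proof. ∎

### B.4 The Instance With Drift

**Lemma B.3.** *For $b=B$, the checkpoint median is at least $M/2$ with probability at least $0.8$.*

*Proof.* On $\mathcal Y$ we have $Y_i\le B-1$. Also $\mathbb E|G_i|\le1$ and $D_i\ge0$. Induction in (10) gives $\mathbb E[s_i\mathbf 1_{\mathcal Y}]\le BM$, and so
$$\mathbb E[D_\tau\mathbf 1_{\mathcal Y}]\le\frac{2BM}{\ell R^2}=\frac1{20}.$$
With probability at least $0.94$, therefore, $\mathcal Y$ holds and every $D_i\le1$. On this event,
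$$x_i\ge G_i-4+\frac{Bi}\tau+\sum_{1\le k<i}\pi_kx_{i-k}.\tag{12}$$

Let $g=\sum_{r\ge0}\pi^{*r}$ be the sum of the convolution powers of $\pi$. It satisfies $\sum_kg_k=M$ and $\sum_kkg_k\le NM^2$. Since $\tau\ge8MN$, it follows that $\sum_{k\le\tau/4}g_k\ge M/2$. Iterating (12), we find for $i>\tau/2$ that
$$x_i\ge\sum_{0\le k<i}g_kG_{i-k}-4M+\frac B4\cdot\frac M2=\sum_{0\le k<i}g_kG_{i-k}+11M .$$

The Gaussian sum has standard deviation at most $M$, so it is below $-10M$ with probability at most $0.01$. With probability at least $0.9$, this happens for at most 10% of the indices $i\in(\tau/2,\tau]$. So with probability at least $0.84$, at least 90% of these $x_i$ are at least $M$.

By Lemma B.1, the expected fraction of $t\in W$ with $|f(\theta_t)-x_{\lceil t/L\rceil}|>M/2$ is at most $20/M^2$. Since $M$ is large, Markov's inequality gives the claim. ∎

### B.5 Putting the Instances Together

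Let $I_-\le I_+$ be the endpoints of the procedure's interval. They are independent of the rerun.

Validity for $b=B$ and Lemma B.3 give $\mathbb P_B(I_+<M/2)\le2\alpha$. By (9),
$$\mathbb P_0(I_+<M/2)\le(2\sqrt\alpha)^{1/2}\le0.01 .$$

On the event of Lemma B.2, we have $S\le C_1$, and the checkpoint median is at most $2C_1$. Applying this to the rerun, validity for $b=0$ gives $\mathbb P_0(I_->2C_1)\le2\alpha\le0.01$.

Hence, for $b=0$ and with probability at least $0.88$,
$$|I|\ge\frac M2-2C_1\ge\frac M4\ge\frac M{4C_1}\,S .$$
Finally, $M=H_N\log(1/\alpha)/(80B^3)$ and $H_N\ge\frac1{12}\log T$. This proves Theorem 4.1. ∎
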